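\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{fullpage}
\usepackage[comma,authoryear]{natbib}
\usepackage{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\tr}{^{\mathrm{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\bb}{{\mathbf{b}}}
\newcommand{\be}{{\mathbf{e}}}
\newcommand{\bg}{{\mathbf{g}}}
\newcommand{\br}{{\mathbf{r}}}
\newcommand{\bt}{{\mathbf{t}}}
\newcommand{\bu}{{\mathbf{u}}}
\newcommand{\bv}{{\mathbf{v}}}
\newcommand{\bw}{{\mathbf{w}}}
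\newcommand{\bx}{{\mathbf{x}}}
\newcommand{\by}{{\mathbf{y}}}
\newcommand{\bF}{{\mathbf{F}}}
\newcommand{\bM}{{\mathbf{M}}}
\newcommand{\bT}{{\mathbf{T}}}
\newcommand{\bU}{{\mathbf{U}}}
\newcommand{\bV}{{\mathbf{V}}}
\newcommand{\bW}{{\mathbf{W}}}
\newcommand{\eye}{{\mathbf{I}}}
\newcommand{\zero}{{\bm{0}}}
\newcommand{\btheta}{{\bm{\theta}}}
\newcommand{\bxi}{{\bm{\xi}}}
\newcommand{\bDelta}{{\bm{\Delta}}}
\newcommand{\bSigma}{{\bm{\Sigma}}}
\newcommand{\bPsi}{{\bm{\Psi}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\op}{o_{\Prob}}
\newcommand{\Op}{O_{\Prob}}

\begin{document}

\title{\bf A Short Proof of Asymptotic Normality for\\ Bayesian Projected Calibration of Computer Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Bernstein--von Mises theorem of Xie and Xu for Bayesian projected calibration. The theorem states that, under a Mat\'ern prior on the physical system, the posterior of the calibration parameter is asymptotically normal in total variation, with the efficient covariance matrix. We write a posterior draw as a prior draw plus a kernel ridge regression fit, and analyze the fit using second moments alone. Convergence in total variation follows by solving the first-order condition of the $L_2$-projection for a Gaussian vector and changing variables. The same ridge calculation gives the expansion of the $L_2$-calibration estimate that centers the posterior. The proof needs no posterior contraction theory, entropy bounds, or change of prior measure. It also shows that the posterior limit holds for square-integrable physical systems, where the original theorem assumes H\"older and Sobolev smoothness.
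\end{abstract}

\section{Introduction}
\label{sec:introduction}

Computer models stand in for physical experiments that are slow, costly, or impossible to run. They usually contain parameters that cannot be measured, and \emph{calibration} is the task of learning these parameters from physical data. The data are noisy values
\[
y_i=\eta(\bx_i)+e_i,\quad i=1,\ldots,n,
\]
of an unknown physical system $\eta$, and one looks for a parameter $\btheta$ at which the computer model $y^s(\cdot,\btheta)$ is close to $\eta$.

An exact match is rare. \cite{kennedy2001bayesian} allowed for this through a nonparametric discrepancy, which leaves $\btheta$ unidentified. \cite{tuo2015efficient,tuo2016theoretical} took the minimizer of the $L_2$ distance between $y^s(\cdot,\btheta)$ and $\eta$ as the target, and estimated it efficiently by projecting a kernel ridge regression fit. \cite{xie2021bayesian} instead projected the draws of a Gaussian process posterior. Their main result, Theorem 2 in the arXiv version, is a Bernstein--von Mises (BvM) theorem in total variation for the resulting posterior of $\btheta$.

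Their proof, the only one we know of, follows the Laplace transform method of \cite{castillo2015}. It starts from the contraction rate of \cite{vaart2011information}. It then needs a supremum-norm bound on the posterior, sieves built from Borell's inequality, a bracketing maximal inequality, a Cameron--Martin shift, and an expansion of the projection with a quadratic remainder. The expansion of the centering estimate is imported from \cite{tuo2015efficient}. Other approaches to semiparametric BvM theorems do not cover this problem directly. The total variation results of \cite{bickel2012semiparametric} and \cite{castillo2012semiparametric} place independent priors on the parameter and the nuisance. The recent approach of \cite{rosa2026} by Stein's method treats models of finite, growing dimension in the bounded Lipschitz metric. Closer to our method are the conjugate analyses of \cite{knapik2011bayesian}, for linear functionals in the white noise model, and of \cite{yang2017frequentist}, who study credible intervals and bands in Gaussian process regression through kernel ridge regression.

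We prove the theorem of \cite{xie2021bayesian} directly. The proof has three features:
\begin{itemize}
\item[a)] \textbf{One stochastic estimate:} A single lemma on kernel ridge regression, proved with Chebyshev's inequality, handles both the posterior draw and the centering estimate. No result of the papers above is used.
\item[b)] \textbf{Total variation:} The first-order condition of the projection is affine in $\eta$, so it can be solved for a Gaussian coordinate of the posterior. A change of variables in $\R^q$ then controls all Borel sets at once.
\item[c)] \textbf{Weaker conditions:} Of the posterior error in $L_2$ we need only that it tends to zero, at any rate. As a result, the posterior limit requires no smoothness of the physical system.
\end{itemize}

The individual devices are known. The representation of a posterior draw is Matheron's rule; see \cite{wilson2021pathwise}. The ridge lemma combines the operator method of \cite{caponnetto2007optimal} and \cite{smale2007learning} with the penalized inner product used by \cite{shang2013local}. Testing the ridge equation against the gradient of the computer model is the idea of \cite{tuo2015efficient}, and \cite{tuo2024asymptotic} study general linear functionals of ridge fits. Conditioning on all but finitely many Gaussian coordinates is the stratification method \citep{davydov1998local}. Obtaining the density of a minimizer from its first-order condition is familiar in nonlinear regression \citep{skovgaard1990density,pazman1996distribution}. Our contribution is to combine these devices into a short and complete proof.

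Section \ref{sec:formulation} sets up the model and the representation of the posterior. Section \ref{sec:theory} states two lemmas and the main theorem, and Section \ref{sec:discussion} comments on the scope of the argument. The Appendix contains the proofs.

\section{Problem Formulation}
\label{sec:formulation}

\subsection{Background}

We work in the setting of \cite{xie2021bayesian}. The data $\calD_n=(\bx_i,y_i)_{i=1}^n$ satisfy $y_i=\eta_0(\bx_i)+e_i$. The design points $\bx_i$ are uniform on $\Omega=[0,1]^p$, the errors $e_i$ are $\mathrm{N}(0,\sigma^2)$ with $\sigma>0$ known, and all of these variables are independent. We write $\Prob_0$ for the law of the data, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\Omega)$.

The parameter space $\Theta\subset\R^q$ is compact, and $y^s_\btheta$ abbreviates $y^s(\cdot,\btheta)$. The \emph{$L_2$-projection} of $f\in L_2(\Omega)$ is
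\begin{equation}\label{eqn:projection}
\btheta^*_f\in\argmin_{\btheta\in\Theta}\|f-y^s_\btheta\|^2,
\end{equation}
where ties are broken by any measurable rule. The target of inference is $\btheta_0^*=\btheta^*_{\eta_0}$.

Let $\Psi_\nu$ be the Mat\'ern covariance function with roughness $\nu>0$, unit variance, and a fixed range parameter $\psi$. Its spectral density is proportional to $(2\nu/\psi^2+|\bt|^2)^{-\nu-p/2}$. Let $\HH_\nu$ be its reproducing kernel Hilbert space (RKHS) on $\Omega$. The \emph{ridge fit} to responses $w_1,\ldots,w_n$ with parameters $(\nu,\lambda)$ is
\begin{equation}\label{eqn:ridge}
\argmin_{f\in\HH_\nu}\ \frac1n\sum_{i=1}^n[w_i-f(\bx_i)]^2+\lambda\|f\|_{\HH_\nu}^2.
\end{equation}
Fix $\alpha>p/2$. The $L_2$-calibration estimate of \cite{tuo2015efficient} is $\widehat\btheta_{L_2}=\btheta^*_{\widehat\eta}$, where $\widehat\eta$ is the ridge fit to $y_1,\ldots,y_n$ with $\nu=\alpha-p/2$ and $\lambda\asymp n^{-2\alpha/(2\alpha+p)}$.

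\subsection{Bayesian Projected Calibration}

Give $\eta$ the prior $\Pi=\mathrm{GP}(0,\Psi_\alpha)$, realized with continuous paths. Bayesian projected calibration reports the posterior law of $\btheta_\eta^*$. For a function $f$ write $f(\bx_{1:n})=[f(\bx_i)]_{i=1}^n$, and for $\bw\in\R^n$ put
\[
(S_n\bw)(\bx)=\Psi_\alpha(\bx_{1:n},\bx)\tr(\bPsi_n+\sigma^2\eye_n)^{-1}\bw,
\qquad \bPsi_n=[\Psi_\alpha(\bx_i,\bx_j)]_{i,j=1}^n.
\]
Then $S_n\bw$ is the ridge fit to $\bw$ with $(\nu,\lambda)=(\alpha,\sigma^2/n)$. The posterior of $\eta$ is Gaussian with mean $\widetilde\eta=S_n\by$, where $\by=[y_i]_{i=1}^n$ \citep{rasmussen2006gaussian}.

Take $Z\sim\Pi$ and $\be'\sim\mathrm{N}(\zero,\sigma^2\eye_n)$, independent of each other and of the data. Matheron's rule says that, given $\calD_n$,
\begin{equation}\label{eqn:draw}
\eta=Z+S_n[\by+\be'-Z(\bx_{1:n})]
\end{equation}
has law $\Pi(\cdot\mid\calD_n)$. Indeed, $\eta-\widetilde\eta=Z-S_n[Z(\bx_{1:n})-\be']$ is the residual of the Gaussian regression of $Z$ on its noisy values $Z(\bx_{1:n})-\be'$. It is therefore a centered Gaussian process with the posterior covariance.

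From now on $\eta$ is the random function \eqref{eqn:draw}, and $\Prob$ is the joint law of all the variables involved. Subtracting $\eta_0$ shows that \emph{the posterior error $\eta-\eta_0$ is the error of a ridge fit}, with regression function $\eta_0-Z$ and noise $e_i+e_i'$.

\section{Theoretical Properties}
\label{sec:theory}

We begin with the ridge fit. Since $\eta_0-Z$ need not belong to the RKHS, we allow an arbitrary square-integrable regression function.

\begin{lemma}[Ridge Expansion]\label{lemma:ridge}
Let $f_0\in L_2(\Omega)$ and $w_i=f_0(\bx_i)+\varepsilon_i$, where the $\varepsilon_i$ are i.i.d., independent of the design, with mean zero and finite (possibly zero) variance. Let $\widehat f$ be the ridge fit \eqref{eqn:ridge}, where $\nu>0$ is fixed and $\lambda=\lambda_n\to0$ satisfies $\kappa_n:=\lambda^{-p/(2\nu+p)}=o(\sqrt n)$. Put
\[
a_n=\min_{f\in\HH_\nu}\left(\|f-f_0\|^2+\lambda\|f\|_{\HH_\nu}^2\right)^{1/2},\qquad \rho_n=a_n+\sqrt{\kappa_n/n}.
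\]
Then $\rho_n\to0$ and $\|\widehat f-f_0\|=\Op(\rho_n)$. If also $\sqrt{n\lambda}\,\rho_n\to0$, then for every fixed $g\in\HH_\nu$,
\[
\sqrt n\,\langle g,\widehat f-f_0\rangle=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_ig(\bx_i)+\op(1).
\]
\end{lemma}

We turn to the projection. Dots denote derivatives in $\btheta$, and inner products of vector- or matrix-valued functions are taken entrywise. We use the following conditions.
\begin{itemize}
\item[B1] For $f=\eta_0$, the minimizer $\btheta_0^*$ in \eqref{eqn:projection} is unique and is interior to $\Theta$.
\item[B2] Each $y^s_\btheta$ lies in $L_2(\Omega)$, and each $y^s(\bx,\cdot)$ is continuous on $\Theta$. The map $\btheta\mapsto y^s_\btheta\in L_2(\Omega)$ is twice continuously differentiable on an open ball $\Theta_0\subset\Theta$ centered at $\btheta_0^*$.
\item[B3] The Hessian $\bV_0$ of $\btheta\mapsto\|\eta_0-y^s_\btheta\|^2$ at $\btheta_0^*$ and the matrix $\bW=\langle\dot y^s_{\btheta_0^*},(\dot y^s_{\btheta_0^*})\tr\rangle$ are positive definite.
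\item[B4] The components of $\dot y^s_{\btheta_0^*}$ belong to $\HH_\alpha$.
\end{itemize}
For $\btheta\in\Theta_0$ and $f\in L_2(\Omega)$, define
\[
\bg_\btheta=2\bV_0^{-1}\dot y^s_\btheta,\qquad \bg=\bg_{\btheta_0^*},\qquad
\bF(f,\btheta)=\bV_0^{-1}\frac{\partial}{\partial\btheta}\|f-y^s_\btheta\|^2=\langle\bg_\btheta,y^s_\btheta-f\rangle.
\]
Thus $\bF$ is affine in $f$, and $\bF(f,\btheta^*_f)=\zero$ whenever $\btheta_f^*\in\Theta_0$.

\begin{lemma}[Linearization]\label{lemma:linear}
Assume B1--B3. As $\|f-\eta_0\|\to0$ and $\btheta\to\btheta_0^*$, we have $\dot\bF(f,\btheta)\to\eye_q$ and
\begin{align}
\bF(f,\btheta)&=[\eye_q+o(1)](\btheta-\btheta_0^*)-\langle\bg,f-\eta_0\rangle,\label{eqn:F}\\
\btheta_f^*-\btheta_0^*&=[\eye_q+o(1)]\langle\bg,f-\eta_0\rangle.\label{eqn:linear}
\end{align}
\end{lemma}

The error in \eqref{eqn:linear} is small relative to the linear term itself. This is why no rate for $\|f-\eta_0\|$ will be needed, whereas a remainder $O(\|f-\eta_0\|^2)$ would call for the rate $o(n^{-1/4})$. We can now state the main result, which is proved in Appendix \ref{sec:proof}.

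\begin{theorem}[Asymptotic Normality]\label{thm:main}
Let $\Pi=\mathrm{GP}(0,\Psi_\alpha)$ with $\alpha>p/2$, let $\eta_0\in L_2(\Omega)$, and assume B1--B4. Let $\widehat\btheta$ be any estimator with
\begin{equation}\label{eqn:center}
\widehat\btheta-\btheta_0^*=2\bV_0^{-1}\,\frac1n\sum_{i=1}^ne_i\,\dot y^s_{\btheta_0^*}(\bx_i)+o_{\Prob_0}(n^{-1/2}).
\end{equation}
Then, with $A$ ranging over all Borel subsets of $\R^q$,
\begin{equation}\label{eqn:bvm}
\sup_A\left|\Pi\left(\sqrt n(\btheta^*_\eta-\widehat\btheta)\in A\mid\calD_n\right)-\mathrm{N}\left(\zero,4\sigma^2\bV_0^{-1}\bW\bV_0^{-1}\right)(A)\right|=o_{\Prob_0}(1).
\end{equation}
The projection $\btheta^*_{\widetilde\eta}$ of the posterior mean satisfies \eqref{eqn:center}. If $\eta_0$ belongs to the Sobolev space $\calH_\alpha(\Omega)$, then $\widehat\btheta_{L_2}$ satisfies \eqref{eqn:center} as well.
\end{theorem}

\begin{remark}[The original conditions]
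Theorem \ref{thm:main} contains Theorem 2 of \cite{xie2021bayesian}. That theorem assumes that $\eta_0\in\calH_\alpha(\Omega)$ is also $\alpha$-H\"older, that $\bW$ is positive definite, and that four conditions A1--A4 hold. Conditions A1 and A3 ask for a unique interior minimizer with a positive definite Hessian for all functions in an $L_2$-neighborhood of $\eta_0$. This gives B1 and B3. Condition A2 bounds $\|y^s_\btheta\|$ on $\Theta$. Condition A4 asks that the first $\btheta$-derivatives of $y^s$ be bounded in $\HH_\alpha$ uniformly over $\Theta$, and that the second ones be bounded and Lipschitz on $\Omega\times\Theta$. This gives B4 and continuity in $\btheta$. Since $\|\cdot\|_\infty\le\|\cdot\|_{\HH_\alpha}$, the derivatives of both orders are uniformly bounded, and the rest of B2 follows by dominated convergence.
\end{remark}

\begin{remark}[Mode of convergence]
The proof in \cite{xie2021bayesian} establishes convergence of posterior moment generating functions. This yields weak convergence, the mode considered by \cite{castillo2015}, but does not by itself yield \eqref{eqn:bvm}. For example, if $\xi\sim\mathrm{N}(0,1)$, the moment generating function of $\lfloor n\xi\rfloor/n$ converges to that of $\xi$, while the total variation distance stays equal to one. Steps 2 and 3 of our proof supply the argument for the stronger mode.
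\end{remark}

\section{Conclusion and Discussion}
\label{sec:discussion}

The BvM theorem for projected calibration reduces to an expansion of a ridge fit, a linearization of the first-order condition, and a finite-dimensional change of variables. In the proof of \eqref{eqn:bvm}, the assumption $\alpha>p/2$ enters only through $\kappa_n=o(\sqrt n)$, and we do not claim that it is necessary. Smoothness of $\eta_0$ is used only for the estimate $\widehat\btheta_{L_2}$.

The argument is short because the posterior is exactly Gaussian. It does not cover non-Gaussian priors or hyperpriors on $\sigma$ and $\psi$, for which the method of \cite{castillo2015} remains the natural tool. It also bypasses, and does not reprove, the optimal contraction rate for $\eta$.

\appendix
\bigskip
\begin{center}
{\large\bf APPENDIX}
\end{center}

\section{Auxiliary Results}
\label{sec:auxiliary}

The space $\calH_s(\Omega)$ consists of the restrictions to $\Omega$ of functions $f$ on $\R^p$ whose Fourier transform satisfies $\int(1+|\bt|^2)^s|\mathcal{F}f(\bt)|^2\dd\bt<\infty$. It carries the quotient norm. We write $\lesssim$ for an inequality up to a constant that does not depend on $n$ or $\lambda$. Three textbook facts are used.
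\begin{itemize}
\item[F1] $\HH_\nu=\calH_{\nu+p/2}(\Omega)$ with equivalent norms. This is Corollary 10.13 of \cite{wendland2004scattered}, restricted from $\R^p$ to $\Omega$. In particular, $\HH_\nu$ is dense in $L_2(\Omega)$.
\item[F2] There is one linear extension operator $E$ that is bounded from $\calH_s(\Omega)$ to $\calH_s(\R^p)$ for every $s\ge0$. For integer $s$ this is Theorem 5 in Chapter VI of \cite{stein1970singular}, and the other orders follow by interpolation.
\item[F3] Let $\bT$ be a $C^1$ map from a neighborhood of a closed ball $B\subset\R^q$ into $\R^q$, with Jacobian matrix $D\bT$. For every Borel set $A\subset B$ and every continuous $\phi\ge0$, the set $\bT(A)$ is Lebesgue measurable and
\[
\int_{\bT(A)}\phi\le\int_A(\phi\circ\bT)\,|\det D\bT|.
\]
This follows from the area formula \citep[Theorem 3.2.5]{federer1969geometric}. The map need not be injective.
\end{itemize}

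\begin{proof}[Proof of Lemma \ref{lemma:ridge}]
Write $\HH=\HH_\nu$ and $s=\nu+p/2$. Since $\HH$ is dense in $L_2(\Omega)$, we have $a_n\to0$, and hence $\rho_n\to0$. Equip $\HH$ with the inner product $\langle f,h\rangle_\lambda=\langle f,h\rangle+\lambda\langle f,h\rangle_\HH$. Fourier inversion, the Cauchy--Schwarz inequality, F1, and F2 give, uniformly in $f\in\HH$,
\[
\|f\|_\infty^2\lesssim\int_{\R^p}\frac{\dd\bt}{1+\lambda|\bt|^{2s}}\int_{\R^p}(1+\lambda|\bt|^{2s})|\mathcal{F}Ef(\bt)|^2\dd\bt\lesssim\kappa_n\|f\|_\lambda^2.
\]
Thus $f(\bx)=\langle f,k_\bx\rangle_\lambda$ for some $k_\bx\in\HH$ with $\sup_\bx\|k_\bx\|_\lambda^2\lesssim\kappa_n$.

Let $f_\lambda$ attain the minimum defining $a_n$, and put $d=\widehat f-f_\lambda$. The first-order conditions for $f_\lambda$ and $\widehat f$ are, for all $h\in\HH$,
\[
\langle f_\lambda,h\rangle_\lambda=\langle f_0,h\rangle,\qquad
\frac1n\sum_{i=1}^n[w_i-\widehat f(\bx_i)]h(\bx_i)=\lambda\langle\widehat f,h\rangle_\HH.
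\]
Let $\G_n=\sqrt n(P_n-P)$, where $P_n$ is the empirical measure of the pairs $(\bx_i,w_i)$ and $P$ is their common law. Since $P[(w-f)h]=\langle f_0-f,h\rangle$ for all $f,h\in\HH$, the two conditions give
\begin{equation}\label{eqn:identity}
\sqrt n\,\langle d,h\rangle_\lambda
=\sqrt n\,\langle\widehat f-f_0,h\rangle+\sqrt n\,\lambda\langle\widehat f,h\rangle_\HH
=\G_n[(w-f_\lambda)h]-\G_n[dh].
\end{equation}

If $Y$ is a square-integrable function of $(\bx,w)$ with values in a separable Hilbert space, the second moment of $\G_nY$ is at most that of $Y$, because the cross terms vanish. Now $P[(w-f_\lambda)^2]\le\E\varepsilon_1^2+a_n^2=O(1)$, and the operator $k_\bx\otimes k_\bx:h\mapsto h(\bx)k_\bx$ on $(\HH,\|\cdot\|_\lambda)$ has Hilbert--Schmidt norm $\|k_\bx\|_\lambda^2$. Chebyshev's inequality therefore yields
\begin{equation}\label{eqn:moments}
\|\G_n[(w-f_\lambda)k_\bx]\|_\lambda+\|\G_n[gk_\bx]\|_\lambda=\Op(\sqrt{\kappa_n}),\qquad
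\|\G_n[k_\bx\otimes k_\bx]\|_{\mathrm{HS}}=\Op(\kappa_n).
\end{equation}

First take $h=d$ in \eqref{eqn:identity}. By the reproducing property and \eqref{eqn:moments},
\begin{align*}
\sqrt n\,\|d\|_\lambda^2&=\langle d,\G_n[(w-f_\lambda)k_\bx]\rangle_\lambda-\langle d,\G_n[k_\bx\otimes k_\bx]d\rangle_\lambda\\
&\le\Op(\sqrt{\kappa_n})\|d\|_\lambda+\Op(\kappa_n)\|d\|_\lambda^2.
\end{align*}
As $\kappa_n=o(\sqrt n)$, it follows that $\|d\|_\lambda=\Op(\sqrt{\kappa_n/n})$. Both $\|\widehat f-f_0\|$ and $\sqrt\lambda\|\widehat f\|_\HH$ are at most $a_n+\|d\|_\lambda$, so both are $\Op(\rho_n)$.

Next take $h=g$ in \eqref{eqn:identity} and rearrange:
\begin{align*}
&\sqrt n\,\langle g,\widehat f-f_0\rangle-\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_ig(\bx_i)\\
&\quad=\G_n[(f_0-f_\lambda)g]-\langle d,\G_n[gk_\bx]\rangle_\lambda-\sqrt n\,\lambda\langle\widehat f,g\rangle_\HH.
\end{align*}
The first term on the right has second moment at most $a_n^2\|g\|_\infty^2$. The second is $\Op(\kappa_n/\sqrt n)$, and the third is $\Op(\sqrt{n\lambda}\,\rho_n)$. All three are $\op(1)$.
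\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:linear}]
By B2, the matrix $\dot\bF(f,\btheta)=\langle\bg_\btheta,(\dot y^s_\btheta)\tr\rangle+\langle\dot\bg_\btheta,y^s_\btheta-f\rangle$ is jointly continuous in $(f,\btheta)$. It equals $\eye_q$ at $(\eta_0,\btheta_0^*)$. Since $\bF(\eta_0,\btheta_0^*)=\zero$, we have $\bF(f,\btheta_0^*)=-\langle\bg,f-\eta_0\rangle$. Integrating $\dot\bF$ along the segment from $\btheta_0^*$ to $\btheta$ gives \eqref{eqn:F}.

By Fatou's lemma, $\btheta\mapsto\|f-y^s_\btheta\|$ is lower semicontinuous for every $f$. In particular, the minimum in \eqref{eqn:projection} is attained. The triangle inequality gives
\[
\|\eta_0-y^s_{\btheta_f^*}\|\le\|\eta_0-y^s_{\btheta_0^*}\|+2\|f-\eta_0\|.
\]
Hence, as $f\to\eta_0$, every limit point of $\btheta_f^*$ minimizes $\|\eta_0-y^s_\btheta\|$. Compactness and B1 force $\btheta_f^*\to\btheta_0^*$. So $\bF(f,\btheta_f^*)=\zero$ for $f$ near $\eta_0$, and \eqref{eqn:F} gives \eqref{eqn:linear}.
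\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

Put $\bSigma=\sigma^2\langle\bg,\bg\tr\rangle=4\sigma^2\bV_0^{-1}\bW\bV_0^{-1}$, which is positive definite, and
\[
\bDelta_n=\frac1{\sqrt n}\sum_{i=1}^ne_i\bg(\bx_i),\qquad
\bxi_n=\frac1{\sqrt n}\sum_{i=1}^ne_i'\bg(\bx_i),\qquad
\bU_n=\sqrt n(\btheta_\eta^*-\widehat\btheta).
\]
Both $\bDelta_n$ and $\bxi_n$ have mean zero and covariance $\bSigma$, so they are $\Op(1)$. Condition \eqref{eqn:center} reads $\sqrt n(\widehat\btheta-\btheta_0^*)=\bDelta_n+\op(1)$.

\medskip\noindent
\textbf{Step 1: We expand the two estimates and the posterior draw.}

Both of our choices of $(\nu,\lambda)$ give $\kappa_n\asymp n^{p/(2\alpha+p)}$, which is $o(\sqrt n)$ because $\alpha>p/2$. For the smoother $S_n$ we have $\sqrt{n\lambda}\,\rho_n=\sigma\rho_n\to0$, whatever $f_0\in L_2(\Omega)$ is. For the fit $\widehat\eta$, suppose that $f_0=\eta_0\in\calH_\alpha(\Omega)=\HH_\nu$. Then $a_n\le\sqrt\lambda\|\eta_0\|_{\HH_\nu}$ and $\kappa_n/n\asymp\lambda$, so $\sqrt{n\lambda}\,\rho_n\lesssim\sqrt n\lambda\to0$. In both cases the components of $\bg$ lie in $\HH_\alpha\subset\HH_\nu$. Lemma \ref{lemma:ridge} and \eqref{eqn:linear} therefore give \eqref{eqn:center} for $\btheta^*_{\widetilde\eta}$ and for $\widehat\btheta_{L_2}$.

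It remains to prove \eqref{eqn:bvm}. Conditionally on $Z$, apply Lemma \ref{lemma:ridge} to \eqref{eqn:draw}, with $f_0=\eta_0-Z$ and $\varepsilon_i=e_i+e_i'$. This gives
\begin{equation}\label{eqn:eta}
\|\eta-\eta_0\|=\op(1),\qquad \sqrt n\,\langle\bg,\eta-\eta_0\rangle=\bDelta_n+\bxi_n+\op(1).
\end{equation}
Since $Z$ does not depend on $n$, bounded convergence shows that \eqref{eqn:eta} also holds unconditionally. By \eqref{eqn:linear} and \eqref{eqn:center}, we get $\bU_n=\bxi_n+\op(1)$. In particular, $\bU_n=\Op(1)$.

\medskip\noindent
\textbf{Step 2: We solve the first-order condition for $\bxi_n$.}

Given $\calD_n$, the vector $\bxi_n$ is $\mathrm{N}(\zero,\bSigma_n)$ with $\bSigma_n=\sigma^2n^{-1}\sum_i\bg(\bx_i)\bg(\bx_i)\tr$. By the law of large numbers, $\bSigma_n\to\bSigma$ in probability. (When $\bSigma_n$ is singular, read $\bSigma_n^{-1}$ as the pseudoinverse.) Given $\calD_n$, the residuals
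\[
r_i=e_i'-\sigma^2n^{-1/2}\bg(\bx_i)\tr\bSigma_n^{-1}\bxi_n
\]
are jointly Gaussian with $\bxi_n$ and uncorrelated with it, hence independent of it. Substituting $\br=[r_i]_{i=1}^n$ into \eqref{eqn:draw} gives
\[
\eta=\zeta+n^{-1/2}\bb\tr\bxi_n,\qquad
\zeta=Z+S_n[\by+\br-Z(\bx_{1:n})],\qquad
\bb=\sigma^2\bSigma_n^{-1}\widehat\bg,
\]
where $\widehat\bg$ has components $\widehat g_j=S_n[g_j(\bx_{1:n})]$. Thus $\bxi_n$ is still $\mathrm{N}(\zero,\bSigma_n)$ given $(\calD_n,\zeta)$.

Lemma \ref{lemma:ridge} with zero noise shows that $\bb\to\sigma^2\bSigma^{-1}\bg$ in $L_2(\Omega)$, in probability. Hence $\langle\bg,\bb\tr\rangle=\eye_q+\op(1)$, and \eqref{eqn:eta} gives
\begin{equation}\label{eqn:zeta}
\|\zeta-\eta_0\|=\op(1),\qquad\sqrt n\,\langle\bg,\zeta-\eta_0\rangle=\bDelta_n+\op(1).
\end{equation}

Fix a closed ball $B\subset\R^q$ centered at the origin. With probability tending to one, $\widehat\btheta+B/\sqrt n\subset\Theta_0$. We can then define, for $\bu$ in a neighborhood of $B$, the $C^1$ functions
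\[
\bv(\bu)=\sqrt n\,\bF(\zeta,\widehat\btheta+\bu/\sqrt n),\qquad
\bM(\bu)=\langle\bg_{\widehat\btheta+\bu/\sqrt n},\bb\tr\rangle.
\]
They depend only on $(\calD_n,\zeta)$. Because $\bF$ is affine in its first argument,
\begin{equation}\label{eqn:affine}
\sqrt n\,\bF(\eta,\widehat\btheta+\bu/\sqrt n)=\bv(\bu)-\bM(\bu)\bxi_n.
\end{equation}
By \eqref{eqn:F}, \eqref{eqn:center}, and \eqref{eqn:zeta}, we have $\bv(\zero)=\op(1)$. Uniformly on $B$, Lemma \ref{lemma:linear} gives $D\bv=\eye_q+\op(1)$, while B2 gives $\bM=\eye_q+\op(1)$ and $D\bM=\Op(n^{-1/2})$.

Let $\calE_n$ be the event that $\bSigma_n$ is invertible, $\widehat\btheta+B/\sqrt n\subset\Theta_0$, and $\bM$ is invertible throughout $B$. This event is determined by $(\calD_n,\zeta)$, and $\Prob(\calE_n)\to1$. On $\calE_n$ put $\bT=\bM^{-1}\bv$. The preceding estimates and the product rule give
\begin{equation}\label{eqn:T}
\sup_{\bu\in B}\big\{|\bT(\bu)-\bu|+|D\bT(\bu)-\eye_q|\big\}=\op(1).
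\end{equation}
If $\calE_n$ occurs and $\bU_n\in B$, then $\btheta_\eta^*\in\Theta_0$, so \eqref{eqn:affine} vanishes at $\bu=\bU_n$. That is,
\begin{equation}\label{eqn:solve}
\bxi_n=\bT(\bU_n)\quad\text{on }\calE_n\cap\{\bU_n\in B\}.
\end{equation}

\medskip\noindent
\textbf{Step 3: We change variables.}

Let $\phi_n$ and $\phi$ be the densities of $\mathrm{N}(\zero,\bSigma_n)$ and $\mathrm{N}(\zero,\bSigma)$. On $\calE_n$, \eqref{eqn:solve} and F3 show that, for every Borel set $A$,
\begin{equation}\label{eqn:area}
\Prob(\bU_n\in A\cap B\mid\calD_n,\zeta)\le\int_{\bT(A\cap B)}\phi_n\le\int_{A\cap B}(\phi_n\circ\bT)\,|\det D\bT|.
\end{equation}
Define
\[
\delta_n=\min\left\{1,\int_B\big|(\phi_n\circ\bT)\,|\det D\bT|-\phi\big|\right\}\ \text{ on }\calE_n,
\qquad \delta_n=1\ \text{ off }\calE_n.
\]
The left side of \eqref{eqn:area} is then always at most $\int_A\phi+\delta_n$. By \eqref{eqn:T} and $\bSigma_n\to\bSigma$, we have $\delta_n=\op(1)$, and so $\E\delta_n\to0$. Averaging over $\zeta$ gives
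\[
\Prob(\bU_n\in A\mid\calD_n)-\int_A\phi\le\E(\delta_n\mid\calD_n)+\Prob(\bU_n\notin B\mid\calD_n).
\]
The right side does not depend on $A$, and replacing $A$ by its complement reverses the sign of the left side. Hence
\[
\limsup_{n\to\infty}\E\sup_A\left|\Prob(\bU_n\in A\mid\calD_n)-\int_A\phi\right|\le\limsup_{n\to\infty}\Prob(\bU_n\notin B).
\]
Since $\bU_n=\Op(1)$, the right side tends to zero as $B$ increases to $\R^q$. The law of $\eta$ given $\calD_n$ is the posterior, so \eqref{eqn:bvm} follows from Markov's inequality. \qed

\end{document}
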